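# The price of saturation in distributed load control based on frequency measurements and gradient exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Gradient Projection (DGP) algorithm of Brooks and Barooah, flexible loads absorb a contingency using frequency measurements and their neighbors' disutility gradients. The algorithm is known to converge when all optimal allocations are strictly feasible. We ask what it computes when loads saturate, and what this costs the consumers. We prove that it always converges, and that beyond an explicit contingency size its limit solves an optimal stopping problem on the communication graph. The worst-case ratio of limiting to optimal disutility is exactly a graph invariant $\kappa$: the largest ratio between the mean hitting times of a set from two vertices outside it. For quadratic disutilities, the worst-case ratio is exactly $(1+\kappa)^2/(4\kappa)$. Among networks with $n$ loads and $m\ge 3n/2$ links, the least possible $\kappa$ is of order $n/\sqrt m$. A clique of hubs attains this order, while sparse regular networks, including expanders, are at least quadratically worse. On a long path of identical quadratic loads, each unavailable with probability $\beta\in(0,1)$, the ratio tends to $(2-\beta)^2$.

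## I. Introduction

A sudden change in generation must be offset quickly, and flexible loads can help by changing their consumption. The grid frequency tells each load how large the imbalance is. Communication among the loads is then used to divide the burden so that the total disutility to consumers is small [17].

Brooks and Barooah [1] proposed a particularly simple method for this task, the Distributed Gradient Projection (DGP) algorithm. Each load moves its disutility gradient toward those of its neighbors, adds a term proportional to the imbalance, and clips the result to its consumption limits. No dual variables are stored, and disutilities need not be strictly convex. They proved convergence to the optimal set when every optimal allocation is strictly feasible, and they gave a two-load example in which the algorithm settles elsewhere. Strict feasibility is a strong requirement in a large population. After a loss of generation, for instance, it fails if a single appliance is already switched off.

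Other work on consumption limits either keeps the optimum away from them or uses a different controller. Analyses of distributed averaging control assume strict feasibility [4] or put barrier functions in the costs [13]. The optimum can be reached on the boundary by using dual variables with strictly convex costs [14], [17], or by using an exact penalty [2]. The closest suboptimality estimate we know is that of Zhang and Modiano [15], an additive upper bound for decentralized integral control in terms of the algebraic connectivity of the physical grid. None of these results describes the DGP algorithm once loads saturate.

In this paper we ask: *what does the DGP algorithm compute when loads saturate, and which communication graph makes the outcome least costly?* We make three contributions.

1. We prove convergence without strict feasibility, find the exact range of contingencies for which the limit is optimal, and identify the limit outside that range (Theorem 1).
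2. We determine the worst-case ratio of limiting to optimal disutility exactly, for every graph (Theorem 2). We call this ratio the *price of saturation*.
3. We find the least price achievable with a given number of links, up to an absolute constant (Theorem 3).

Network structure had little effect in the simulations of [1]. Under saturation it matters a great deal. The price is about $n^2$ on a path, at least about $n/2$ on every 3-regular graph, and $O(\sqrt n)$ on a hub network with no more links than a 3-regular graph.

We borrow several ideas. Our convergence proof turns the Lyapunov function of [1] into a distance between two trajectories. The principle behind this is that order-preserving, mass-conserving systems are nonexpansive in $\ell^1$ [3]; see [6] for related results on networks. The relation between obstacle problems and optimal stopping is classical [11]. The price of saturation is modeled on the price of anarchy [12], and $(1+\kappa)^2/(4\kappa)$ is the constant in Kantorovich's inequality [7]. A different extremal problem for set hitting times, which compares sets of different sizes, is solved in [5].

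Sections II and III state the problem and recall the algorithm. Section IV treats convergence, and Section V treats the price of saturation. Section VI gives closed-form results for the network simulated in [1], and Section VII concludes.

## II. Problem Formulation

There are $n\ge2$ loads, indexed by $\mathcal V=\{1,\dots,n\}$. Load $i$ changes its consumption by $x_i\in\Omega_i=[\underline x_i,\bar x_i]$ at a disutility $f_i(x_i)$. After a step change $\bar g$ in generation, the loads should solve

$$
\min_{x\in\Omega}\ f(x):=\sum_{i}f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^Tx=\bar g, \tag{1}
$$

where $\Omega=\prod_i\Omega_i$. Let $X^*$ be the solution set and $f^*$ the optimal value. We denote the mismatch and the gradients by

$$
u(x):=\bar g-\mathbf 1^Tx,\qquad \lambda_i(x):=f_i'(x_i).
$$

The loads communicate over a connected undirected graph $\mathcal G$. Each link has a weight $w_{ij}=w_{ji}>0$, and $w_{ij}=0$ if there is no link. All links in [1] have weight one. Load $i$ has neighbor set $\mathcal N_i$, with $n_i=|\mathcal N_i|$, and weighted degree $d_i=\sum_jw_{ij}$.

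The Laplacian, $(L\phi)_i=\sum_jw_{ij}(\phi_i-\phi_j)$, has two standard properties.

- **(L1)** $\mathbf 1^TL=0$. Hence $L\phi\le0$ implies $L\phi=0$, which implies that $\phi$ is constant.
- **(L2)** If $i$ minimizes $\phi$, then $(L\phi)_i\le0$, with equality only if all neighbors of $i$ also minimize $\phi$. At a maximizer, $(L\phi)_i\ge0$.

Let $Y(t)$ be the random walk that jumps from $i$ to $j$ at rate $w_{ij}$, and let $\tau_S$ be its hitting time of a nonempty set $S\subseteq\mathcal V$. The mean hitting time, $h_S(i):=\mathbb E_i\tau_S$, is the unique solution of

$$
h_S=0\ \text{ on }S,\qquad Lh_S=1\ \text{ off }S. \tag{2}
$$

It is positive off $S$, so $Lh_S\le0$ on $S$. The invariant that governs our results is

$$
\kappa=\kappa(\mathcal G):=\max_{\emptyset\ne S\subsetneq\mathcal V}\ \max_{i,j\notin S}\ \frac{h_S(j)}{h_S(i)}. \tag{3}
$$

## III. Distributed Gradient Projection (DGP) Algorithm

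Each load estimates $u$ from the frequency and receives its neighbors' gradients. With a gain $c>0$, step sizes $\gamma[k]$, and estimation errors $\epsilon[k]$, the update law of [1] is

$$
x[k+1]=P_\Omega\big[x[k]+\gamma[k]\big(v(x[k])+\epsilon[k]\big)\big],\qquad v(x):=-cL\lambda(x)+u(x)\mathbf 1, \tag{4}
$$

where $P_\Omega$ is the projection onto $\Omega$. The associated o.d.e. is

$$
\dot x=v(x)-r(x). \tag{5}
$$

Here $r_i(x)=v_i(x)$ if $x_i$ is an endpoint of $\Omega_i$ and $v_i(x)$ points out of $\Omega_i$. Otherwise $r_i(x)=0$.

The vector $r(x)$ lies in $C(x)$, the outward normal cone of $\Omega$ at $x$. The set of equilibria of (5) is

$$
X^\infty:=\{x\in\Omega: v(x)\in C(x)\}.
$$

## IV. Convergence analysis

The following assumptions are in force throughout.

**Assumption 1 (Disutility).** Each $f_i:\mathbb R\to\mathbb R$ is convex, has a Lipschitz derivative, and has minimum value $f_i(0)=0$.

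**Assumption 2 (Geometry).** Each $\Omega_i$ is a compact interval of positive length that contains $0$. The graph $\mathcal G$ is connected, and $0<\bar g\le\sum_i\bar x_i$.

**Assumption 3 (Step sizes and noise).** The step sizes are positive, with $\sum_k\gamma[k]=\infty$ and $\sum_k\gamma[k]^2<\infty$. The errors form a martingale-difference sequence with bounded second moments.

The case $\bar g<0$ is obtained by replacing $x$ with $-x$.

Let $b_i:=f_i'(\bar x_i)$ be the gradient at which load $i$ saturates, and define

$$
b_{\min}:=\min_ib_i,\qquad \xi_i:=\max\{s\in\Omega_i:f_i'(s)\le b_{\min}\},\qquad g_0:=\sum_i\xi_i .
$$

Thus $g_0$ is the largest contingency that the loads can absorb with equal gradients. It depends on neither $\mathcal G$ nor $c$.

**Theorem 1.** *The set $X^\infty$ is nonempty and compact, and $u$ and $\lambda$ take constant values $u^\infty$ and $\lambda^\infty$ on it. Every solution of (5) converges to a point of $X^\infty$, and the iterates (4) satisfy $\operatorname{dist}(x[k],X^\infty)\to0$ almost surely. Moreover:*

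1. *If $\bar g\le g_0$, then $X^\infty=X^*$.*
2. *If $\bar g>g_0$, then $0<u^\infty\le c\,p\max_id_i$, where $p$ is any Lagrange multiplier of the equality constraint in (1), and*
$$
\lambda_i^\infty=\min_{S\ne\emptyset}\ \mathbb E_i\Big[b_{Y(\tau_S)}+\frac{u^\infty}{c}\,\tau_S\Big]. \tag{6}
$$
*In this case $X^\infty$ is a single point if each $f_i'$ is strictly increasing where it is positive.*

A strictly feasible solution has equal gradients, so it forces $\bar g\le g_0$. Part 1 therefore includes the convergence to $X^*$ established in [1]. Formula (6) describes a walker who searches the graph for a load with a low saturation gradient and pays $u^\infty/c$ per unit of time.

We use two published results, stated for our setting.

**Proposition 1** ([10, Theorem 2.5]). *Since $v$ is Lipschitz, (5) has a unique absolutely continuous solution in $\Omega$, defined on $[0,\infty)$, from each initial point of $\Omega$.*

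**Proposition 2** ([8, Chapter 5, Theorem 2.1]). *Let $t_k=\sum_{l<k}\gamma[l]$, and let $\hat x(t)=x[k]$ for $t\in[t_k,t_{k+1})$. Almost surely, every sequence of shifts $\hat x(t_{k_j}+\cdot)$ with $k_j\to\infty$ has a subsequence that converges, uniformly on bounded intervals, to a solution of (5).*

The proof also needs two lemmas, which are proved in Section IV-A. The first uses the norm

$$
\|e\|:=\sum_i|e_i|+|\mathbf 1^Te|,
$$

in which we measure all distances.

**Lemma 1.** *For any two solutions $x(\cdot)$ and $y(\cdot)$ of (5), $\|x(t)-y(t)\|$ is nonincreasing. If it is constant, then $u(x(t))=u(y(t))$ and $r(x(t))=r(y(t))$ for almost every $t$.*

**Lemma 2.** *A point $x\in\Omega$ belongs to $X^\infty$ if and only if $u=u(x)$ and $\lambda=\lambda(x)$ satisfy*

$$
u\ge0,\qquad\lambda\ge0,\qquad L\lambda\le\frac uc\mathbf 1,\qquad (L\lambda)_i=\frac uc\ \text{ whenever }x_i<\bar x_i. \tag{7}
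$$

**Proof of Theorem 1:** The set $X^\infty$ consists of the fixed points of the continuous map $x\mapsto P_\Omega[x+v(x)]$. It is therefore compact, and it is nonempty by Brouwer's theorem.

Let $x,y\in X^\infty$. At an equilibrium $r=v$, so Lemma 1 gives $u(x)=u(y)$ and $v(x)=v(y)$. Hence $\lambda(x)-\lambda(y)$ is a constant vector by (L1). If it were nonzero, all the differences $x_i-y_i$ would have the same strict sign, contradicting $u(x)=u(y)$. So $\lambda(x)=\lambda(y)$.

*Convergence of the o.d.e.* Fix $y\in X^\infty$ and a solution $x(\cdot)$. Its $\omega$-limit set, $\omega_{\rm L}$, is nonempty and compact. By Lemma 1, $\omega_{\rm L}$ is forward invariant and the distance to $y$ is constant on it.

Let $z(\cdot)$ be a solution in $\omega_{\rm L}$, and put $\mu(t)=\lambda(z(t))-\lambda(y)$. By Lemma 1, for almost every $t$,

$$
u(z(t))=u(y),\qquad v(y)=r(z(t))\in C(z(t)). \tag{8}
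$$

Thus $\dot z=v(z)-v(y)=-cL\mu$, and

$$
\frac{d}{dt}\big[f(z)-\lambda(y)^Tz\big]=-c\,\mu^TL\mu .
$$

The bracket is bounded and $L$ is positive semidefinite. So there is a sequence of times at which (8) holds and along which $L\mu\to0$. Let $z^\infty\in\omega_{\rm L}$ be a limit point of $z$ along these times.

Then $v(z^\infty)=v(y)$. Also $v(y)\in C(z^\infty)$, because the normal cone has a closed graph. Hence $z^\infty\in X^\infty$. The distance $\|x(t)-z^\infty\|$ is nonincreasing and tends to zero along a sequence, so $x(t)\to z^\infty$.

*Convergence of the iterates.* By Lemma 1, $\operatorname{dist}(x(t),X^\infty)$ is nonincreasing in $t$ and continuous in $x(0)$. By Dini's theorem, it tends to zero uniformly in $x(0)\in\Omega$. Given $\eta>0$, choose $T$ so that every solution is within $\eta$ of $X^\infty$ at all times $t\ge T$.

Suppose that $\operatorname{dist}(x[l_j],X^\infty)>2\eta$ for some sequence $l_j\to\infty$. For large $j$, choose $k_j$ with $t_{l_j}-t_{k_j}\in[T,T+1]$. No subsequence of $\hat x(t_{k_j}+\cdot)$ can then converge uniformly on $[0,T+1]$ to a solution. By Proposition 2, this has probability zero.

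*The threshold.* Let $x\in X^\infty$. If $u=0$, then (7) and (L1) show that $\lambda$ is constant. Since $\lambda_i\le b_i$ for all $i$, the constant is at most $b_{\min}$. Hence $x\le\xi$ and $\bar g\le g_0$.

If $u>0$, then by (L2) and (7) every minimizer $i$ of $\lambda$ has $x_i=\bar x_i$, so $\min_i\lambda_i\ge b_{\min}$. Every other load has $\lambda_i>b_{\min}$. Hence $x\ge\xi$ and $\bar g=u+\mathbf 1^Tx>g_0$. We conclude that $u^\infty=0$ exactly when $\bar g\le g_0$.

*Part 1.* Here $\lambda^\infty=p\mathbf 1$ for some $p$. Each $x\in X^\infty$ is feasible for (1) and minimizes $f(x)-p\mathbf 1^Tx$ over $\mathbb R^n$. Therefore $X^*$ is the set of feasible points with $\lambda=p\mathbf 1$, and it contains $X^\infty$. All such points have $v=0$, so $X^*=X^\infty$.

*Part 2.* Let $x\in X^\infty$ and $x^*\in X^*$. Since $u>0$, some load has $x_i<x_i^*$. Then $x_i^*>\underline x_i$, so the optimality conditions give $f_i'(x_i^*)\le p$. Also $x_i<\bar x_i$, so (7) gives

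$$
u/c=(L\lambda)_i\le d_i\lambda_i\le d_i\,p .
$$

For every load $i$ and nonempty $S$, Dynkin's formula and (7) give

$$
\lambda_i=\mathbb E_i\Big[\lambda_{Y(\tau_S)}+\int_0^{\tau_S}(L\lambda)_{Y(t)}\,dt\Big]\le\mathbb E_i\Big[b_{Y(\tau_S)}+\frac uc\tau_S\Big].
$$

Equality holds for $S=\{j:x_j=\bar x_j\}$, which contains the minimizers of $\lambda$. This proves (6).

Finally, a load with $\lambda_i^\infty=0$ is a minimizer, so $x_i=\bar x_i$. Under the stated condition on $f_i'$, a value $\lambda_i^\infty>0$ also determines $x_i$. ∎

**Comment on the example in [1]:** That example has two loads, with $f_i(s)=s^2$, $\bar x=(1/4,1)$, and $\bar g=c=1$. Here $g_0=1/2$. The values $u^\infty=1/3$ and $\lambda^\infty=(1/2,\,1/2+u^\infty)$ satisfy (7), and they give the point $(1/4,5/12)$ found there.

### A. Proofs

**Proof of Lemma 1:** Put $e=x-y$, $\mu=\lambda(x)-\lambda(y)$, and $\rho=r(x)-r(y)$. We treat the mismatch as one more coordinate, $e_0:=u(x)-u(y)=-\mathbf 1^Te$. Almost everywhere,

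$$
\dot e=-cL\mu+e_0\mathbf 1-\rho,\qquad \dot e_0=-ne_0+\mathbf 1^T\rho .
$$

Let $s_0=\operatorname{sgn}e_0$, with $\operatorname{sgn}0=0$. For $i\in\mathcal V$, let $s_i=\operatorname{sgn}e_i$ if $e_i\ne0$, and $s_i=\operatorname{sgn}\rho_i$ otherwise. Both $f_i'$ and the normal cone of $\Omega_i$ are monotone, so

$$
s_i\mu_i=|\mu_i|,\qquad s_i\rho_i=|\rho_i|. \tag{9}
$$

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac d{dt}|e_i|=s_i\dot e_i$ almost everywhere, for $i=0,\dots,n$. Summing gives

$$
-\frac d{dt}\|e\|=c\sum_{i<j}w_{ij}(s_i-s_j)(\mu_i-\mu_j)+\sum_{i\in\mathcal V}(s_0-s_i)e_0+\sum_{i\in\mathcal V}(s_i-s_0)\rho_i .
$$

Every term on the right is nonnegative, by (9), $s_0e_0=|e_0|$, and $|s_i|\le1$. This proves the first claim.

If $e_0\ne0$, some $e_i$ has the opposite sign, so the second sum is at least $2|e_0|$. If $e_0=0$, the third sum equals $\sum_i|\rho_i|$. The right side can therefore vanish only if $e_0=0$ and $\rho=0$. □

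**Proof of Lemma 2:** A point is an equilibrium exactly when $v_i>0$ implies $x_i=\bar x_i$ and $v_i<0$ implies $x_i=\underline x_i$. So (7) is sufficient. For the converse, let $x\in X^\infty$.

Suppose $u<0$. By (L2), every maximizer $i$ of $\lambda$ has $v_i<0$, so $x_i=\underline x_i\le0$ and $\lambda_i\le0$. But $\mathbf 1^Tx=\bar g-u>0$, so some load has $x_j>0$, and hence $\lambda_j\ge0$. Then $j$ is a maximizer with $x_j>0$, a contradiction. Thus $u\ge0$.

Suppose $\min_i\lambda_i<0$. Every minimizer $i$ has $x_i<0\le\bar x_i$, so $v_i\le0$, that is, $c(L\lambda)_i\ge u\ge0$. By (L2), $u=0$ and all neighbors of $i$ are minimizers. By connectivity, every $x_j$ is then negative, which contradicts $\mathbf 1^Tx=\bar g>0$. Thus $\lambda\ge0$.

Finally, if $v_i<0$, then $x_i=\underline x_i\le0$, so $\lambda_i=0$ and $i$ is a minimizer. Then (L2) gives $v_i\ge u\ge0$, a contradiction. Hence $v\ge0$, with $v_i=0$ whenever $x_i<\bar x_i$. This is the rest of (7). □

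## V. The price of saturation

Fix $\mathcal G$ and $c$. An *instance* is a choice of disutilities, limits, and $\bar g$ that satisfies Assumptions 1 and 2. The *price of saturation*, $\mathrm{PoS}(\mathcal G)$, is the least $K$ such that

$$
f(x)\le Kf^*\quad\text{for every instance and every }x\in X^\infty .
$$

By Theorem 1, any such $K$ gives $\limsup_kf(x[k])\le Kf^*$ almost surely. We define $\mathrm{PoS}_2(\mathcal G)$ in the same way, allowing only the disutilities

$$
f_i(s)=q_i\big(\max\{|s|-a_i,0\}\big)^2,\qquad q_i>0,\ a_i\ge0. \tag{10}
$$

This family contains both of the models simulated in [1].

**Theorem 2.** *For every connected weighted graph and every $c>0$,*

$$
\mathrm{PoS}(\mathcal G)=\kappa,\qquad \mathrm{PoS}_2(\mathcal G)=\frac{(1+\kappa)^2}{4\kappa}.
$$

By Theorem 1, lowering $c$ drives the residual mismatch to zero. By Theorem 2, it leaves the worst-case disutility unchanged. The next result shows how much can be gained by choosing the graph.

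**Theorem 3.** *Let $n\ge4$, $\delta=\min_in_i$, and $\Delta=\max_in_i$.*

1. *$\kappa=1$ if and only if $\mathcal G$ is complete and all weights are equal.*
2. *For every choice of weights,*
$$
\kappa\ge\frac{n-1-\Delta}{\Delta-1}\qquad\text{and}\qquad\kappa\ge\sqrt{\frac n{\delta+1}-1}. \tag{11}
$$
3. *Let $3n/2\le m\le\binom n2$. Every connected weighted graph with at most $m$ links has $\kappa\ge0.4\,n/\sqrt m$. Some such graph, with unit weights, has $\kappa\le12\,n/\sqrt m$.*

A regular graph with $m$ links has $\Delta=2m/n$. When $m=o(n^2)$, the first bound in (11) makes its price at least of order $n^2/m$, which is the square of the optimal order.

The key to Theorem 2 is the following Harnack-type inequality.

**Lemma 3.** *If $\phi\ge0$, $L\phi\le\mathbf 1$, and $(L\phi)_i=1$, then $\phi_j\le\kappa\phi_i$ for every $j$.*

Theorem 3 uses the following *hub network*. Given an integer $\sigma$ with $1\le\sigma\le n$, choose $\nu=\lceil\sqrt{\sigma n}\,\rceil$ loads as hubs and link every pair of them. Link each remaining load, called a spoke, to $\sigma$ hubs, taking the hubs in cyclic order. All weights are one. Since $\sigma n\le\nu^2$, each hub has at most $\nu$ spokes.

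**Lemma 4.** *The hub network has at most $3\sigma n/2$ links, and $\kappa\le2+4\nu/\sigma\le6+4\sqrt{n/\sigma}$.*

Both lemmas are proved in Section V-A.

**Proof of Theorem 2:** *Upper bounds.* Let $x\in X^\infty$ and $x^*\in X^*$. If $u=0$, then $x$ is optimal, so assume $u>0$. Then some load has $x_i<\bar x_i$. Put

$$
\underline\lambda:=\min\{\lambda_i:x_i<\bar x_i\}.
$$

By (7), each such load has $d_i\lambda_i\ge u/c$, so $\underline\lambda>0$. Lemma 3, applied to $\phi=c\lambda/u$, and the definition of $\underline\lambda$ give

$$
\lambda_j\le\kappa\underline\lambda\ \text{ for all }j,\qquad x_j=\bar x_j\ge x_j^*\ \text{ if }\lambda_j<\underline\lambda. \tag{12}
$$

Let $\alpha_j=\underline\lambda/\max\{\underline\lambda,\lambda_j\}$. By (12), $\alpha_j\in[1/\kappa,1]$ and $\alpha_j\lambda_j(x_j^*-x_j)\ge\underline\lambda(x_j^*-x_j)$ for every $j$. Convexity then gives

$$
f^*\ge\sum_j\alpha_jf_j(x_j^*)\ge\sum_j\alpha_jf_j(x_j)+\underline\lambda\,\mathbf 1^T(x^*-x)\ge\frac{f(x)}\kappa .
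$$

For the family (10), let $\pi=2\kappa\underline\lambda/(1+\kappa)\ge\underline\lambda$. Since $\mathbf 1^T(x^*-x)\ge0$,

$$
f^*\ge\sum_j\big[f_j(x_j^*)-\pi(x_j^*-x_j)\big].
$$

If $\lambda_j<\underline\lambda$, the $j$th bracket is at least $f_j(x_j)$, by convexity and (12). Otherwise $\lambda_j>0$ and $f_j(x_j)=\lambda_j^2/(4q_j)$, and the bracket is at least

$$
\min_{s\in\mathbb R}\big[f_j(s)-\pi(s-x_j)\big]=\frac{2\pi\lambda_j-\pi^2}{4q_j}=\Big[1-\Big(1-\frac\pi{\lambda_j}\Big)^2\Big]f_j(x_j).
$$

For $\lambda_j\in[\underline\lambda,\kappa\underline\lambda]$, we have $|1-\pi/\lambda_j|\le(\kappa-1)/(\kappa+1)$. Hence $f^*\ge4\kappa f(x)/(1+\kappa)^2$.

*Lower bounds.* Any quadratic instance with $\bar g\le g_0$ has ratio one, which settles the case $\kappa=1$. Otherwise, let $S,i,j$ attain the maximum in (3), and write $h_l=h_S(l)$.

Fix $\eta>0$, a strictly convex function $\psi$ satisfying Assumption 1, and a vector $x$ that is zero on $S$ and positive off $S$. Define an instance by $\bar g=\mathbf 1^Tx+c\eta$ and

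$$
\begin{aligned}
&\Omega_l=[-1,0], && f_l(s)=s^2 && (l\in S),\\
&\Omega_l=[-1,\bar g], && f_l(s)=\eta h_l\,\psi(s)/\psi'(x_l) && (l\notin S).
\end{aligned}
$$

Then $\lambda(x)=\eta h$ and $u(x)=c\eta$, so (7) holds by (2). By Theorem 1, $X^\infty=\{x\}$.

First take $\psi(s)=s^2$, $x_i=x_j=1$, and $x_l=\eta$ for the other $l\notin S$. Then

$$
f(x)=\frac\eta2\sum_{l\notin S}h_lx_l,\qquad f^*=\frac\eta2\,\bar g^2\Big(\sum_{l\notin S}\frac{x_l}{h_l}\Big)^{-1}.
$$

As $\eta\to0$, the ratio tends to $(h_i+h_j)(h_i^{-1}+h_j^{-1})/4=(1+\kappa)^2/(4\kappa)$.

Next take $\psi(s)=\sqrt{s^2+\eta^4}-\eta^2$, $x_j=1$, and $x_l=\eta$ for the other $l\notin S$. As $\eta\to0$, we have $\bar g\to1$ and $\psi'(x_l)\to1$ for all $l\notin S$. Load $i$ could absorb the whole contingency, so

$$
f(x)\ge f_j(1)=\eta h_j(1+o(1)),\qquad f^*\le f_i(\bar g)=\eta h_i(1+o(1)).
$$

Hence $\mathrm{PoS}(\mathcal G)\ge h_j/h_i=\kappa$. ∎

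The upper bounds use only $x^*\in\Omega$ and $\mathbf 1^Tx^*\ge\mathbf 1^Tx$. They therefore also hold against the best allocation of the amount that the loads actually absorb.

**Proof of Theorem 3:** *Part 1.* On a complete graph with common weight $w$, we have $h_S=1/(w|S|)$ off $S$, so $\kappa=1$. Conversely, if $\kappa=1$, then $h_{\{j\}}$ equals some constant $\theta_j$ off $j$. By (2), $w_{ij}\theta_j=1$ for all $i\ne j$. By symmetry, all weights are equal and positive.

*Part 2.* Fix a load $j$, and take $S=\mathcal N_j$. Then $h_S(j)=1/d_j$, so $h_S\le\kappa/d_j$ everywhere. Sum (2) over $R=\mathcal V\setminus(S\cup\{j\})$. The links inside $R$ cancel, and no link joins $R$ to $j$. Hence

$$
n-1-n_j=\sum_{l\in R}\sum_{i\in\mathcal N_j}w_{li}\,h_S(l)\le\frac\kappa{d_j}\sum_{i\in\mathcal N_j}(d_i-w_{ij}). \tag{13}
$$

If $j$ has the largest weighted degree, the last sum is at most $(n_j-1)d_j$. Since $n_j\le\Delta$, this gives the first bound in (11).

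Next take $S=\mathcal V\setminus\{i,j\}$. The two equations in (2) give $(d_i+w_{ij})h_S(i)=(d_j+w_{ij})h_S(j)$, so

$$
d_i+w_{ij}\le\kappa\,(d_j+w_{ij}). \tag{14}
$$

Choose $j$ with $n_j=\delta$, and sum (14) over $i\in\mathcal N_j$. This shows that the last sum in (13) is at most $\kappa(\delta+1)d_j$. Hence $n-1-\delta\le\kappa^2(\delta+1)$, which is the second bound.

*Part 3.* We have $\delta+1\le2m/n+1\le3m/n$. By (11), $2\kappa^2\ge\kappa^2+1\ge n^2/(3m)$, so $\kappa\ge n/\sqrt{6m}\ge0.4\,n/\sqrt m$.

For the upper bound, take $\sigma=\lfloor2m/(3n)\rfloor\ge m/(3n)$ in Lemma 4. The network has at most $m$ links, and $\kappa\le6+4\sqrt3\,n/\sqrt m$. This is at most $12\,n/\sqrt m$ because $n/\sqrt m\ge\sqrt2$. ∎

**Comment on adding links:** More communication can raise the price. The hub network with $\sigma=1$ has $\kappa\le6+4\sqrt n$. Now link one hub that has a spoke to every other load. Applying (14) to that hub and its spoke gives $\kappa\ge n/2$.

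**Comment on computing $\kappa$:** Although (3) ranges over exponentially many sets, Lemma 3 and (L1) give

$$
\kappa=\max_{i,j}\ \max\{\phi_j:\ \phi\ge0,\ \phi_i=1,\ (L\phi)_l\le(L\phi)_i\text{ for all }l\}.
$$

The price can thus be found by solving $n(n-1)$ linear programs.

**Comment on averaging integral control:** Consider a controller of the type in [16] whose state is the power set point, with equal frequency gains and with each integrator clamped at its limits. Its dynamics are (5) with $u$ replaced by the local frequency deviation. If the steady-state frequency deviation is $u/D$ for some $D>0$, as in [13], then its steady states are the DGP equilibria for the gain $cD$. Theorems 2 and 3 apply to those steady states. We make no claim about their stability.

**Comment on other update laws:** Brooks and Barooah ask whether a distributed primal algorithm can reach optima on the boundary. A standard indistinguishability argument (cf. [9]) rules out memoryless, time-invariant laws on every graph of diameter at least three.

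**Proposition 3.** *Suppose that two loads $i$ and $j$ are at least three links apart. Consider any law in which each $\dot x_l$ is a fixed function of $u$ and of the consumptions, disutilities, and limits of $l$ and its neighbors. If the optimum is an equilibrium in every quadratic instance, then there are equilibria with $u=0$ and arbitrarily large $f(x)/f^*$.*

**Proof:** Let $\bar g=2$ and $\Omega_i=\Omega_j=[-1,2]$, with disutilities $q_is^2$ and $q_js^2$. Give every other load the interval $[-1,0]$ and the disutility $s^2$. Let $x$ have $x_i=x_j=1$ and all other entries zero.

This point is optimal when $(q_i,q_j)=(1,1)$ and when $(q_i,q_j)=(Q,Q)$. No load sees both $i$ and $j$. So when $(q_i,q_j)=(1,Q)$, each load sees what it sees in one of those two instances, and $x$ is still an equilibrium. There $f(x)=1+Q$, while $f^*\le4$. □

### A. Proofs

**Proof of Lemma 3:** Consider the polyhedron

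$$
\mathcal P=\{\phi:\ \phi\ge0,\ L\phi\le\mathbf 1,\ (L\phi)_i=1\}.
$$

It contains no line. By (L1), its recession directions are the nonnegative multiples of $\mathbf 1$.

At a vertex of $\mathcal P$, at least $n$ of the $2n$ constraints $\phi_l\ge0$ and $(L\phi)_l\le1$ are active. The two constraints at one load cannot both be active, because $\phi_l=0$ implies $(L\phi)_l\le0$. So exactly one is active at each load. The set $S=\{l:\phi_l=0\}$ does not contain $i$, and it is nonempty because $\mathbf 1^TL\phi=0$. By (2), the vertex is $h_S$.

Every point of $\mathcal P$ is therefore a convex combination of vectors $h_S$ with $i\notin S$, plus a nonnegative multiple of $\mathbf 1$. Each of these vectors satisfies $\phi_j\le\kappa\phi_i$. □

**Proof of Lemma 4:** The number of links is

$$
\binom\nu2+\sigma(n-\nu)\le\frac{\sigma n+\sqrt{\sigma n}}2+\sigma n-\sigma\nu\le\frac{3\sigma n}2 .
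$$

Let $\phi=h_S$, so that $\phi\ge0$ and $L\phi\le\mathbf 1$. Let $A$ and $M$ be the average and the maximum of $\phi$ over the hubs. At a spoke $j$, the inequality $(L\phi)_j\le1$ gives $\phi_j\le M+1/\sigma$. At a hub $l$,

$$
(L\phi)_l=\nu(\phi_l-A)+\sum_{j\text{ spoke of }l}(\phi_l-\phi_j)\le\nu(2\phi_l-A). \tag{15}
$$

At a hub that attains $M$, the equality in (15) gives $1\ge\nu(M-A)-\nu/\sigma$. Consequently,

$$
\max_j\phi_j\le A+\frac1\nu+\frac2\sigma. \tag{16}
$$

Now let $i\notin S$, so that $(L\phi)_i=1$. If $i$ is a hub, (15) gives $2\phi_i\ge A+1/\nu$. In particular, $\phi_i\ge1/(2\nu)$. Then (16) gives $\max_j\phi_j\le(2+4\nu/\sigma)\phi_i$.

If $i$ is a spoke, let $B$ be the average of $\phi$ over its $\sigma$ hubs, so that $\phi_i=B+1/\sigma$. The entries of $L\phi$ sum to zero and are at most one, so their sum over these hubs is at least $-n$. By (15), $\sigma\nu(2B-A)\ge-n$, and hence $A\le2B+\nu/\sigma^2$. Since $\phi_i\ge1/\sigma\ge1/\nu$, (16) gives

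$$
\max_j\phi_j\le2\phi_i+\frac{\nu}{\sigma^2}+\frac1\nu\le\Big(3+\frac\nu\sigma\Big)\phi_i\le\Big(2+\frac{4\nu}\sigma\Big)\phi_i .
$$

Thus $\kappa\le2+4\nu/\sigma$. The last claim follows from $\nu\le\sqrt{\sigma n}+1$. □

## VI. Results for the path network

The main simulations in [1] use a path of $1000$ loads with unit weights. On a path, our quantities have closed forms.

The loads outside $S$ form blocks of consecutive loads. An interior block has $N-1$ loads lying between two members of $S$, and an end block has $N$ loads and contains an end of the path. Counting the position $j$ from an adjacent member of $S$, the solution of (2) is

$$
h_S=\frac{j(N-j)}2\ \text{ on an interior block},\qquad h_S=\frac{j(2N+1-j)}2\ \text{ on an end block}. \tag{17}
$$

### A. Worst case

**Proposition 4.** *The path on $n\ge8$ loads has $\kappa=(n-2)(n-3)$.*

**Proof:** By (17), $h_S\ge1$ off $S$, except on an interior block of one load, where $h_S=1/2$. If there is no such block, the ratio in (3) is at most $n(n-1)/2\le(n-2)(n-3)$. If there is one, every block has at most $n-3$ loads, so $h_S\le(n-2)(n-3)/2$. The set $S=\{1,3\}$ attains this bound. □

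For $n=1000$, the networks compare as follows.

| Network | Links | Price of saturation |
|---|---|---|
| Path | 999 | 995,006 |
| Any 3-regular graph, with any weights | 1,500 | at least 498 |
| Hub network with $\sigma=1$ | 1,464 | at most 130 |
| Complete graph | 499,500 | 1 |

### B. Identical loads with random unavailability

The extremal instances in Theorem 2 use very unequal disutilities. A substantial loss also occurs when all the disutilities are the same.

**Proposition 5.** *On the path, let $f_i(s)=s^2$ for all $i$, and fix $c,\bar g>0$ and $\beta\in(0,1)$. Let $\bar x_1,\bar x_2,\dots$ be independent, equal to $0$ with probability $\beta$ and to $\bar g$ otherwise. Almost surely, $X^\infty$ is a single point $x$ for all large $n$, and as $n\to\infty$,*

$$
u^\infty\to0,\qquad \frac{f(x)}{f^*}\to(2-\beta)^2 .
$$

Thus an arbitrarily small fraction of unavailable loads nearly quadruples the disutility on a long enough path.

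**Proof:** Let $S=\{i\le n:\bar x_i=0\}$, which is nonempty and proper for large $n$. Put $h=h_S$ and $\theta=2\bar g/(2c+\mathbf 1^Th)$. The point $x=\theta h/2$ lies in $\Omega$ and satisfies (7) with $u=c\theta$. By Theorem 1, it is the only equilibrium. Since $f^*=\bar g^2/(n-|S|)$,

$$
\frac{f(x)}{f^*}=\frac{(n-|S|)\sum_ih(i)^2}{\big(2c+\sum_ih(i)\big)^2}. \tag{18}
$$

The gaps $N$ between successive members of $S$ are independent, with $\Pr(N=l)=\beta(1-\beta)^{l-1}$ for $l\ge1$. By (17), one gap contributes the following amounts to $n-|S|$, $\sum_i h(i)$, and $\sum_i h(i)^2$, respectively:

$$
N-1,\qquad\frac12\binom{N+1}3,\qquad\binom{N+2}5+\frac14\binom{N+1}3 .
$$

Their means are

$$
m_0=\frac{1-\beta}\beta,\qquad m_1=\frac{1-\beta}{2\beta^3},\qquad m_2=\frac{(1-\beta)(2-\beta)^2}{4\beta^5}.
$$

By the Borel–Cantelli lemma, the two end blocks almost surely have length $O(\log n)$, so they contribute $o(n)$ to each sum. By the strong law of large numbers, the three sums divided by $n$ tend to $\beta m_0$, $\beta m_1$, and $\beta m_2$. Hence $\theta\to0$, and (18) tends to $m_0m_2/m_1^2=(2-\beta)^2$. □

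## VII. Conclusion

The DGP algorithm converges whether or not loads saturate. Its limit is optimal exactly when the contingency is at most $g_0$. Beyond that size, a mismatch remains and the limiting gradients solve an optimal stopping problem. The worst-case disutility ratio is the hitting-time ratio $\kappa(\mathcal G)$. With $m\ge3n/2$ links, its least possible value is of order $n/\sqrt m$, and a clique of hubs attains that order.

Like the analysis in [1], ours holds generation fixed after the contingency and uses a fixed undirected graph with the same mismatch gain at every load. It does not cover the interaction with generator controls, which would act on the residual mismatch. The best constant in part 3 of Theorem 3 remains open, as does the least price among trees, which matters when communication follows a radial feeder.

## References

[1] J. Brooks and P. Barooah. Distributed demand-side contingency-service provisioning while minimizing consumer disutility through local frequency measurements and inter-load communication. arXiv:1704.04586, 2017.

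[2] A. Cherukuri and J. Cortés. Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment. *Automatica*, 74:183–193, 2016.

[3] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78:385–390, 1980.

[4] F. Dörfler, J. W. Simpson-Porco, and F. Bullo. Breaking the hierarchy: Distributed control and economic optimality in microgrids. *IEEE Trans. Control of Network Systems*, 3(3):241–253, 2016.

[5] S. Griffiths, R. J. Kang, R. I. Oliveira, and V. Patel. Tight inequalities among set hitting times in Markov chains. arXiv:1209.0039, 2012.

[6] S. Jafarpour, P. Cisneros-Velarde, and F. Bullo. Weak and semi-contraction for network systems and diffusively coupled oscillators. *IEEE Trans. Automatic Control*, 67(3), 2022.

[7] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 3(6):89–185, 1948.

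[8] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

[9] N. Linial. Locality in distributed graph algorithms. *SIAM J. Computing*, 21(1):193–201, 1992.

[10] A. Nagurney and D. Zhang. *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[11] G. Peskir and A. Shiryaev. *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.

[12] T. Roughgarden. The price of anarchy is independent of the network topology. *J. Computer and System Sciences*, 67(2):341–364, 2003.

[13] J. W. Simpson-Porco. On stability of distributed-averaging proportional-integral frequency control in power systems. arXiv:2003.04461, 2020.

[14] P. Yi, Y. Hong, and F. Liu. Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems. *Automatica*, 74:259–269, 2016.

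[15] J. Zhang and E. Modiano. Joint frequency regulation and economic dispatch using limited communication. arXiv:1805.10516, 2018.

[16] C. Zhao, E. Mallada, and F. Dörfler. Distributed frequency control for stability and economic dispatch in power networks. In *American Control Conference*, pages 2359–2364, 2015.

[17] C. Zhao, U. Topcu, and S. H. Low. Optimal load control via frequency measurement and neighborhood area communication. *IEEE Trans. Power Systems*, 28(4):3576–3587, 2013.
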